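# Sharp bounds on the distance between Gaussian process regression and pseudospectral approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $L^2$ distance between a Gaussian process (GP) posterior mean and the pseudospectral approximation built from the same data and from eigenfunctions of the GP kernel. First, we replace an upper bound of Gorodetsky and Marzouk by an inequality with optimal constants, valid for every orthogonalizing rule. Second, we determine the distance for Gauss rules. If the eigenvalues decay with ratio $t$, the worst-case relative distance tends to $\sqrt2\,t^2/(1+t^2)$ for a class of measures containing all the classical weights. For the Mehler kernel it is of order $t^2$, uniformly in $t$ and in the number of nodes, whereas the earlier bound grows exponentially with the number of nodes. For Jacobi-type weights we find its order for every non-increasing eigenvalue sequence. Finally, for geometric decay, we show that Gauss nodes asymptotically minimize the integrated posterior variance up to a factor less than $\pi/2$.

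## 1. Introduction

Surrogates of expensive simulations are often constructed by Gaussian process regression or by pseudospectral approximation (PSA). The two methods can be given the same experiments, namely the nodes of a quadrature rule. They can also be given nested approximation spaces, by taking the PSA basis from the eigenfunctions of the covariance kernel. Kernels with polynomial eigenfunctions are used in this way to combine the two methodologies [13]. Any remaining difference between the surrogates is then due to the algorithms, and one would like to know how large it is.

Gorodetsky and Marzouk [9, §5.2] bounded this difference in terms of the omitted eigenfunctions and the nugget. Their bound identifies a case in which the methods coincide. However, it involves the smallest eigenvalue of the covariance matrix and the largest nodal value of the basis functions. In their principal example, the Mehler kernel at Gauss–Hermite nodes, it grows exponentially with the number of nodes.

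We make two contributions. First, we prove a general inequality and show that its constants cannot be improved (Theorem 1). Second, we determine the difference for Gauss rules. We obtain its exact asymptotic form for geometrically decaying eigenvalues (Theorem 2), with consequences for tensor grids and for the integrated variance (Corollary 3). We also obtain matching non-asymptotic upper and lower bounds for all Mehler kernels (Theorem 4) and, on an interval, for arbitrary non-increasing eigenvalues (Theorem 5).

Several earlier works split the kernel into retained and omitted eigenfunctions. Fasshauer and McCourt [7] use the splitting to evaluate Gaussian interpolants stably. Karvonen and Särkkä [10] discard the omitted part at scaled Gauss–Hermite nodes and assess the effect numerically. The aliasing matrix $\mathbf E$ below appears in Belhadji's analysis of quadrature at determinantal nodes [2].

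The closest general estimate that we know is that of McRae, Karnik, Davenport and Muthukumar [16, Theorem 1]. They bound the regression bias, up to constants, by the native space norm of a target in the retained span. Our use of two-sided matrix bounds and of a diagonal comparison filter has a precedent there. Their hypotheses require approximate orthogonality with *equal* weights, which fails for large Gauss–Hermite and Gauss–Legendre rules. Flat-limit theorems [1, 5] also connect kernels with polynomials, but they fix the nodes and let the kernel degenerate. On equispaced periodic grids, aliasing is exact and interpolation acts through classical attenuation factors [8]. Theorem 2 shows that a structure of this kind emerges, in operator norm, for general Gauss rules.

Section 2 introduces the two approximations and the earlier bound. Section 3 states and discusses the results. The proofs are in Appendices A–D.

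## 2. Gaussian process regression and pseudospectral approximation

Throughout, $\|\cdot\|$ is the $L^2_\mu$ norm of a function, the Euclidean norm of a vector, or the spectral norm of a matrix. Eigenfunctions and coordinate vectors $\mathbf e_j$ are indexed from zero.

### 2.1. Mercer kernels

Let $(\phi_j)$ be orthonormal with respect to a probability measure $\mu$, and let
$$K(x,x')=\sum_j\lambda_j\phi_j(x)\phi_j(x'),\qquad \lambda_j\ge0,\quad \sum_j\lambda_j<\infty .$$
Data $\mathbf y\in\mathbb R^N$ are given at nodes $x_1,\dots,x_N$ where the series converges. Put $\boldsymbol\phi_j=(\phi_j(x_i))_{i=1}^N$ and
$$\mathbf R=\Big(\sum_j\lambda_j\boldsymbol\phi_j\boldsymbol\phi_j^T+\sigma^2\mathbf I\Big)^{-1}.$$
The nugget $\sigma^2$ may be zero if this inverse exists. With zero prior mean, the posterior mean and the integrated posterior variance are
$$m=\sum_j\lambda_j(\boldsymbol\phi_j^T\mathbf R\mathbf y)\,\phi_j,\qquad \mathrm{IVAR}=\sum_j\lambda_j\big(1-\lambda_j\boldsymbol\phi_j^T\mathbf R\boldsymbol\phi_j\big).\tag{2.1}$$

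### 2.2. Pseudospectral approximation

Let $\boldsymbol\Phi=[\boldsymbol\phi_0,\dots,\boldsymbol\phi_{\ell-1}]$ and $\boldsymbol\Lambda=\operatorname{diag}(\lambda_0,\dots,\lambda_{\ell-1})$, and assume $\lambda_*:=\min_{j<\ell}\lambda_j>0$. A rule with weights $\mathbf W=\operatorname{diag}(w_i)$ is *orthogonalizing* if $\mathbf P:=\boldsymbol\Phi^T\mathbf W$ satisfies $\mathbf P\boldsymbol\Phi=\mathbf I$. The pseudospectral approximation is then
$$\hat f_\ell=\sum_{j<\ell}c_j\phi_j,\qquad \mathbf c=\mathbf P\mathbf y .$$
We also define
$$\mathbf T=\sum_{j\ge\ell}\lambda_j\boldsymbol\phi_j\boldsymbol\phi_j^T+\sigma^2\mathbf I,\qquad \mathbf E=\mathbf P\mathbf T\mathbf P^T,\qquad \mathbf E_*=(\boldsymbol\Phi^T\mathbf R\boldsymbol\Phi)^{-1}-\boldsymbol\Lambda .$$
The matrix $\mathbf E$ is the prior covariance of the error that aliasing and noise cause in $\mathbf c$. Appendix A shows that $0\preceq\mathbf E_*\preceq\mathbf E$.

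Suppose $N=\ell$, as for Gauss rules and their tensor products. Then $\mathbf P=\boldsymbol\Phi^{-1}$, $\mathbf E_*=\mathbf E$, and $\mathbf P^T\mathbf P=\mathbf W$. In particular, the weights are positive and $\|\hat f_N\|^2=\sum_iw_iy_i^2$. In this case we set
$$\delta=\sup_{\mathbf y\ne0}\frac{\|m-\hat f_N\|}{\|\hat f_N\|},\qquad \zeta=\max_{j<N}\frac{E_{jj}}{\lambda_j+E_{jj}} .$$

### 2.3. The bound of Gorodetsky and Marzouk

With $M=\max_{i,\,j<\ell}|\phi_j(x_i)|$ and $\sigma>0$, the theorem in [9] reads
$$\|m-\hat f_\ell\|^2\le\|\mathbf y\|^2\Big(\ell NM^2w_{\max}^2\|\mathbf R\|^2\|\mathbf T\|^2+\sum_{j\ge\ell}\lambda_j^2\boldsymbol\phi_j^T\mathbf R^2\boldsymbol\phi_j\Big).\tag{2.2}$$
To gauge its size, let $N=\ell$. Since $\boldsymbol\Phi\boldsymbol\Phi^T=\mathbf W^{-1}$, we have $NM^2\ge1/w_{\min}$. Next, $w_{\max}\|\mathbf y\|^2\ge\|\hat f_N\|^2$. Finally, evaluating $\mathbf v^T\mathbf T\mathbf v/\mathbf v^T\mathbf R^{-1}\mathbf v$ at $\mathbf v=\mathbf P^T\mathbf e_j$ gives $\|\mathbf R\|\|\mathbf T\|\ge\zeta$. Hence, for every data vector,
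$$\text{right side of (2.2)}\ \ge\ N\,\frac{w_{\max}}{w_{\min}}\,\zeta^2\,\|\hat f_N\|^2 .\tag{2.3}$$
We will see that $\delta$ is comparable to $\zeta$ in the standard examples, so the whole factor $Nw_{\max}/w_{\min}$ can be removed.

## 3. Comparing the two approximations

### 3.1. Arbitrary kernels and experiments

Choose numbers $0\le\eta_0\le\eta$ and $\rho\ge0$ such that
$$\eta_0\lambda_*\mathbf I\preceq\mathbf E_*,\qquad \mathbf E\preceq\eta\lambda_*\mathbf I,\qquad \lambda_j\le\rho\lambda_*\ \text{ whenever } j\ge\ell \text{ and } \boldsymbol\phi_j\ne0.\tag{3.1}$$
The choice $\eta_0=0$ is always admissible. Define $\kappa\ge0$ and, for $\epsilon>0$, a filtered norm $F_\epsilon$ by
$$\kappa^2=\max_{\eta_0\le s\le\eta}\frac{(\eta+\eta_0+\rho)s-\eta\eta_0}{(1+s)^2},\qquad F_\epsilon(\mathbf c)^2=\sum_{j<\ell}\Big(\frac{\epsilon}{\lambda_j+\epsilon}\Big)^2c_j^2 .$$
The following result is proved in Appendix A.

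**Theorem 1.** *Assume (3.1), and let $\mathbf r=\mathbf y-\boldsymbol\Phi\mathbf c$ be the nodal residual of $\hat f_\ell$.*

*(i) For all data,*
$$\|m-\hat f_\ell\|\le\kappa\,\|\hat f_\ell\|+\sqrt{\eta+\rho}\,\big(\lambda_*\mathbf r^T\mathbf R\mathbf r\big)^{1/2}.$$

*(ii) If $N=\ell$, then $\mathbf r=0$ and $\zeta\le\delta\le\kappa$. If also $\eta>0$, then for all data*
$$\frac{\eta_0}{2\eta}\,F_{\eta\lambda_*}(\mathbf c)\le\|m-\hat f_N\|\le\frac{1+\eta}{1+\eta_0}\sqrt{1+\frac\rho\eta}\;F_{\eta\lambda_*}(\mathbf c).$$

*(iii) For every $0\le\eta_0\le\eta$ and $\rho>0$, the constant $\kappa$ in (i) is the smallest possible, even among rules with $N=\ell=2$. For $\eta_0=0$, the constant $\sqrt{\eta+\rho}$ is also the smallest possible.*

For $\eta_0=0$, the first constant is
$$\kappa^2=\frac{\eta(\eta+\rho)}{(1+\eta)^2}\quad\text{if }\eta\le1,\qquad \kappa^2=\frac{\eta+\rho}{4}\quad\text{if }\eta\ge1.\tag{3.2}$$
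The proof of (i) uses only $\mathbf P\boldsymbol\Phi=\mathbf I$. It therefore also covers weighted least squares and the Smolyak pseudospectral approximations of [3].

### 3.2. Gauss rules and geometric eigenvalue decay

From now on the $\phi_j$ are the orthonormal polynomials of a measure on $\mathbb R$, with recurrence
$$x\phi_n=a_{n+1}\phi_{n+1}+b_n\phi_n+a_n\phi_{n-1},\qquad a_n>0 .$$
The eigenvalues are non-increasing, the rule is the $N$-point Gauss rule, and $\ell=N$. The nugget may depend on $N$. Let $\mathbf J_n$ be the $n\times n$ Jacobi matrix, whose eigenvalues are the zeros of $\phi_n$. Consider the conditions
$$\frac{a_{n+1}}{a_n}\to1,\qquad\frac{b_{n+1}-b_n}{a_n}\to0,\qquad\limsup_{n\to\infty}\frac{\|\mathbf J_n-b_n\mathbf I\|}{a_n}\le2 .\tag{3.3}$$
They hold for the Gaussian measure, where $a_n=\sqrt n$ and $b_n=0$. They hold for gamma measures, where $a_n=\sqrt{n(n+\alpha)}$, $b_n=2n+\alpha+1$, and the zeros lie in $(0,4n+O(1))$. They also hold for every measure on $[-1,1]$ with almost everywhere positive density, since then $a_n\to1/2$ and $b_n\to0$ by Rakhmanov's theorem [19].

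**Theorem 2.** *Assume (3.3), $\lambda_{j+1}/\lambda_j\to t\in(0,1)$, and $\sigma^2w_{\max}/\lambda_N\to0$. Then, as $N\to\infty$ and uniformly in the data,*
$$\Big\|\,m-\hat f_N+\sum_{k=1}^{N}\frac{t^{2k}}{1+t^{2k}}\,c_{N-k}\,(\phi_{N-k}+\phi_{N+k})\Big\|=o(1)\,\|\hat f_N\| .$$
*In particular,*
$$\lim_{N\to\infty}\delta=\frac{\sqrt2\,t^2}{1+t^2}.$$

Thus GP regression removes a fixed fraction of the coefficient of degree $N-k$ and assigns it, with opposite sign, to degree $N+k$. The fraction does not depend on $\mu$. The proof, in Appendix B, shows that one can take $\eta\to t^2$ and $\rho\to t^2$ in (3.1). By (3.2), these Gauss rules asymptotically attain the constant of Theorem 1.

**Corollary 3.** *Let $\sigma=0$.*

*(i) Take the tensor product of $d$ kernels and Gauss rules satisfying the hypotheses of Theorem 2, with ratios $t_1,\dots,t_d$. As all $d$ rule sizes tend to infinity,*
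$$\delta^2\to1-2\prod_{i=1}^d\frac1{1+t_i^2}+\prod_{i=1}^d\frac{1+t_i^4}{(1+t_i^2)^2}.$$

*(ii) In the setting of Theorem 2, the Gauss nodes satisfy*
$$\lim_{N\to\infty}\frac{\mathrm{IVAR}}{\sum_{j\ge N}\lambda_j}=(1-t)\sum_{k\ge0}\frac{2t^k}{1+t^{2k}}<\frac\pi2 .$$

Every $N$-point design has $\mathrm{IVAR}\ge\sum_{j\ge N}\lambda_j$ [17], because conditioning changes the covariance operator by an operator of rank at most $N$. Gorodetsky and Marzouk [9, §5] ask whether pseudospectral nodes have low integrated variance. Part (ii) answers this in the present setting: optimizing the nodes gains less than a factor $\pi/2$ asymptotically.

### 3.3. The Mehler kernel

Theorem 2 fixes the kernel. In practice its parameters are re-estimated as experiments are added, so estimates that are uniform in the kernel are also needed. The next result is proved in Appendix C.

**Theorem 4.** *Let $\mu$ be the standard Gaussian measure and $\lambda_j=t^j$. There is an absolute constant $C$ such that, for all $N\ge1$, $t\in(0,1)$, and $\sigma\ge0$,*
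$$\frac{t^2}{3}\le\zeta\le\delta\le C\Big(t^2+\frac{\sigma^2w_{\max}}{t^{N-1}}\Big).$$

For Gauss–Hermite rules, $Nw_{\max}\ge1$ and $w_{\min}\le e^{-(2-o(1))N}$. The second estimate follows from (C.1) below, since the largest node is asymptotic to $2\sqrt N$. By (2.3), the bound on $\delta$ supplied by (2.2) is therefore at least $e^{(1-o(1))N}$ for fixed $t$. The true value, for the ratio $t=0.8$ used in [9] and a negligible nugget, tends to $0.5518\ldots$

The squared exponential kernel with Gaussian input measure has geometric eigenvalues. Its eigenfunctions are dilated Hermite polynomials multiplied by a common positive factor [7, 10]. This factor cancels in $\boldsymbol\Phi^{-1}\boldsymbol\phi_j$. For $\sigma=0$, Theorems 2 and 4 and Corollary 3 therefore also hold for that kernel, at the scaled Gauss–Hermite nodes of [10].

### 3.4. Arbitrary eigenvalue decay

On an interval, we can treat all non-increasing eigenvalue sequences at once. The relevant scale is
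$$\epsilon=\lambda_{N+1}+\frac1N\Big(\sigma^2+\sum_{j>N}\lambda_j\Big).$$
The averaged tail in this expression is familiar from sampling recovery [11]. If $\epsilon=0$, then $m=\hat f_N$, so we assume $\epsilon>0$.

**Theorem 5.** *Let $\mu$ have a density on $[-1,1]$ lying between two positive multiples of $(1-x)^\alpha(1+x)^\beta$, where $\alpha,\beta>-1$. If $\sigma>0$, assume also that $\alpha,\beta\ge-1/2$ and $\sigma^2\le N\lambda_{N-1}$. There is a constant $C$, depending only on $\mu$, such that for every $N$ and every non-increasing summable sequence with $\lambda_{N-1}>0$,*
$$\frac1C\,\frac{\epsilon}{\lambda_{N-1}+\epsilon}\le\zeta\le\delta\le C\,\frac{\epsilon}{\lambda_{N-1}+\epsilon},\qquad \|m-\hat f_N\|\le C\,F_\epsilon(\mathbf c).$$
*If $\lambda_{2j+1}\ge\gamma\lambda_j$ for all $j$ and some $\gamma>0$, then also $\|m-\hat f_N\|\ge F_\epsilon(\mathbf c)/C'$ for all data, where $C'$ depends only on $\mu$ and $\gamma$.*

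The proof is in Appendix D. For a fixed kernel of infinite rank, the theorem has two consequences.

First, it characterizes when the two methods are asymptotically equivalent:
$$\delta\to0\quad\Longleftrightarrow\quad\frac{\lambda_{N+1}}{\lambda_{N-1}}\to0\ \text{ and }\ \frac{\sigma^2}{N\lambda_{N-1}}\to0 .$$
Here we use that the first limit on the right implies $\sum_{j>N}\lambda_j=O(\lambda_{N+1})$.

Second, if $y_i=f(x_i)$ for a continuous function $f$, then $m\to f$ in $L^2_\mu$, however smooth the prior is. Indeed, $\hat f_N\to f$ in $L^2_\mu$ by the Erdős–Turán theorem [6]. Since $\epsilon\to0$, dominated convergence gives
$$F_\epsilon(\mathbf c)\le\|\hat f_N-f\|+\Big(\sum_j\frac{\epsilon^2\langle f,\phi_j\rangle^2}{(\lambda_j+\epsilon)^2}\Big)^{1/2}\to0 .$$

## 4. Conclusion

The distance between GP regression and pseudospectral approximation is controlled by the aliasing covariance, measured against the retained eigenvalues. Theorem 1 gives the optimal inequality in these terms. For the Gauss rules considered here, the distance stays bounded even when the covariance matrix is severely ill-conditioned. For geometric eigenvalue decay, it has an explicit limit that does not depend on the measure.

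Some questions remain open. We have not optimized the constants in Theorems 4 and 5. Theorem 1 applies to sparse grids, but we have not estimated $\mathbf E$ for them. It would also be interesting to know how much of the factor in Corollary 3(ii) an optimal design can recover.

## Appendix A. Proof of Theorem 1

Multiplying $K$ and $\sigma^2$ by the same constant changes neither $m$ nor $\lambda_*\mathbf R$, so we take $\lambda_*=1$. Let $\mathbf z=\mathbf R\mathbf y$. Since $\mathbf R^{-1}=\boldsymbol\Phi\boldsymbol\Lambda\boldsymbol\Phi^T+\mathbf T$, we have $\mathbf c=\boldsymbol\Lambda\boldsymbol\Phi^T\mathbf z+\mathbf P\mathbf T\mathbf z$. The first $\ell$ coefficients of $m$ form the vector $\boldsymbol\Lambda\boldsymbol\Phi^T\mathbf z$. Hence
$$\|m-\hat f_\ell\|^2=\|\mathbf P\mathbf T\mathbf z\|^2+\sum_{j\ge\ell}\lambda_j^2(\boldsymbol\phi_j^T\mathbf z)^2\le\|\mathbf P\mathbf T\mathbf z\|^2+\rho\,\mathbf z^T\mathbf T\mathbf z.\tag{A.1}$$
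This orthogonal decomposition is also the starting point in [9].

**Part (i).** By linearity and the triangle inequality, we may treat the data $\mathbf r$ and $\boldsymbol\Phi\mathbf c$ separately. For $\mathbf y=\mathbf r$, we use $\|\mathbf P\mathbf T\mathbf z\|^2\le\|\mathbf E\|\,\mathbf z^T\mathbf T\mathbf z$ and $\mathbf z^T\mathbf T\mathbf z\le\mathbf r^T\mathbf R\mathbf r$ in (A.1). This gives the second term of the bound.

For $\mathbf y=\boldsymbol\Phi\mathbf c$, put $\mathbf u=\boldsymbol\Phi^T\mathbf z=(\boldsymbol\Lambda+\mathbf E_*)^{-1}\mathbf c$. Then
$$\mathbf P\mathbf T\mathbf z=\mathbf c-\boldsymbol\Lambda\mathbf u=\mathbf E_*\mathbf u,\qquad \mathbf z^T\mathbf T\mathbf z=\mathbf u^T\mathbf c-\mathbf u^T\boldsymbol\Lambda\mathbf u=\mathbf u^T\mathbf E_*\mathbf u .$$
Since $\mathbf u$ ranges over $\mathbb R^\ell$, this shows $\mathbf E_*\succeq0$. The Cauchy–Schwarz inequality gives
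$$\mathbf u^T\mathbf E_*\mathbf u=(\mathbf P^T\mathbf u)^T\mathbf T\mathbf z\le(\mathbf u^T\mathbf E\mathbf u)^{1/2}(\mathbf u^T\mathbf E_*\mathbf u)^{1/2},$$
so $\mathbf E_*\preceq\mathbf E$. From (A.1) we obtain
$$\|\mathbf E_*\mathbf u\|^2\le\|m-\hat f_\ell\|^2\le\|\mathbf E_*\mathbf u\|^2+\rho\,\mathbf u^T\mathbf E_*\mathbf u.\tag{A.2}$$
Normalize $\|\mathbf u\|=1$ and let $s=\mathbf u^T\mathbf E_*\mathbf u\in[\eta_0,\eta]$. As in the usual proof of the Kantorovich inequality, $(\mathbf E_*-\eta_0\mathbf I)(\eta\mathbf I-\mathbf E_*)\succeq0$ gives
$$\|\mathbf E_*\mathbf u\|^2\le(\eta+\eta_0)s-\eta\eta_0.$$
Also $\|\hat f_\ell\|=\|\mathbf c\|\ge\mathbf u^T\mathbf c\ge1+s$. Therefore $\|m-\hat f_\ell\|\le\kappa\|\hat f_\ell\|$.

**Part (ii).** Now $\mathbf r=0$ and $\mathbf E_*=\mathbf E$, so $\delta\le\kappa$. Put $\mathbf G=\boldsymbol\Lambda+\mathbf E$. By (A.2), $\delta\ge\|\mathbf E\mathbf G^{-1}\|$. This norm is at least the largest eigenvalue of $\mathbf E\mathbf G^{-1}$, which equals $\max_{\mathbf v\neq0}\mathbf v^T\mathbf E\mathbf v/\mathbf v^T\mathbf G\mathbf v\ge\zeta$.

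Next let $\mathbf u'=(\boldsymbol\Lambda+\eta\mathbf I)^{-1}\mathbf c$, so that $F_\eta(\mathbf c)=\eta\|\mathbf u'\|$. We have
$$\mathbf u-\mathbf u'=\mathbf G^{-1}(\eta\mathbf I-\mathbf E)\mathbf u'=(\boldsymbol\Lambda+\eta\mathbf I)^{-1}(\eta\mathbf I-\mathbf E)\mathbf u .$$
It follows that $\|\mathbf u\|\le\frac{1+\eta}{1+\eta_0}\|\mathbf u'\|$ and $\|\mathbf u'\|\le2\|\mathbf u\|$. By (A.2),
$$\eta_0\|\mathbf u\|\le\|m-\hat f_N\|\le\sqrt{\eta(\eta+\rho)}\,\|\mathbf u\|,$$
and the two-sided estimate follows.

**Part (iii).** Finitely many continuous orthonormal functions on $[0,1]$ can take any prescribed values at finitely many nodes. To construct them, choose continuous $g_j$ with those values, supported so close to the nodes that their Gram matrix satisfies $\boldsymbol\Gamma\prec\mathbf I$. Choose continuous orthonormal $h_k$ supported away from all the $g_j$. Then set $\phi_j=g_j+\sum_k[(\mathbf I-\boldsymbol\Gamma)^{1/2}]_{jk}h_k$. It therefore suffices to specify the vectors $\boldsymbol\phi_j$. We use equal weights $1/N$ and $\sigma=0$.

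For the first constant, let $s$ attain the maximum defining $\kappa$. Choose a symmetric $2\times2$ matrix $\mathbf E$ with eigenvalues $\eta_0,\eta$ and with $E_{11}=s$. Take $\boldsymbol\Phi=\sqrt2\,\mathbf I$, $[\boldsymbol\phi_2,\boldsymbol\phi_3]=\rho^{-1/2}\boldsymbol\Phi\mathbf E^{1/2}$, kernel eigenvalues $(L,1,\rho,\rho)$, and $\mathbf c=\mathbf e_1$. Then (3.1) holds for $L\ge1$, and the upper bound in (A.2) is an equality. As $L\to\infty$, we have $\mathbf u\to\mathbf e_1/(1+s)$. By the Cayley–Hamilton theorem, $\|\mathbf E\mathbf e_1\|^2=(\eta+\eta_0)s-\eta\eta_0$. Thus $\|m-\hat f_2\|\to\kappa$, while $\|\hat f_2\|=1$.

For the second constant, take $N=3$, $\ell=2$, and $\mathbf W$-orthonormal vectors $\boldsymbol\phi_0,\boldsymbol\phi_1,\mathbf r$. Let $\boldsymbol\phi_2=\mathbf r+\sqrt{\eta/\rho}\,\boldsymbol\phi_0$, with kernel eigenvalues $(L,1,\rho)$ and data $\mathbf y=\mathbf r$. Then $\|\mathbf E\|=\eta$, $\hat f_2=0$, and $m=\phi_2-\sqrt{\eta/\rho}\,\phi_0$. Hence $\|m\|^2=(\eta+\rho)/\rho$, while $\mathbf r^T\mathbf R\mathbf r=1/\rho+\eta/(\rho L)\to1/\rho$. ∎

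## Appendix B. Proofs of Theorem 2 and Corollary 3

We first fix notation for Gauss rules. Normalize $\lambda_{N-1}=1$. Let $\mathbf A_k=\mathbf P\boldsymbol\phi_{N+k}$, and let $\mathbf B$ have columns $\lambda_{N+k}^{1/2}\mathbf A_k$, $k\ge1$. The nodes are the zeros of $\phi_N$, and $\mathbf P\operatorname{diag}(x_i)=\mathbf J_N\mathbf P$. The recurrence therefore gives
$$\mathbf A_0=0,\qquad\mathbf A_1=-\frac{a_N}{a_{N+1}}\mathbf e_{N-1},\qquad a_{N+k+1}\mathbf A_{k+1}=(\mathbf J_N-b_{N+k}\mathbf I)\mathbf A_k-a_{N+k}\mathbf A_{k-1}.\tag{B.1}$$
Moreover, $\mathbf E=\mathbf B\mathbf B^T+\sigma^2\mathbf P\mathbf P^T$ and $\|\mathbf P\mathbf P^T\|=w_{\max}$. With $\mathbf G=\boldsymbol\Lambda+\mathbf E$ and $\mathbf u=\mathbf G^{-1}\mathbf c$, Appendix A gives
$$m-\hat f_N=-\sum_{j<N}(\mathbf E\mathbf u)_j\phi_j+\sum_{k\ge1}\lambda_{N+k}^{1/2}(\mathbf B^T\mathbf u)_k\,\phi_{N+k}.\tag{B.2}$$
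We set $\mathbf e_j=0$ for $j\notin\{0,\dots,N-1\}$.

**Step 1: $\mathbf A_k=-\mathbf e_{N-k}+o(1)$ for each fixed $k$.** This holds for $k=0,1$. For fixed $k\ge1$, (3.3) shows that $(\mathbf J_N-b_{N+k}\mathbf I)/a_{N+k+1}$ is bounded and maps $\mathbf e_{N-k}$ to $\mathbf e_{N-k-1}+\mathbf e_{N-k+1}+o(1)$. Induction in (B.1) proves the claim.

**Step 2: for each $\gamma>1$, $\|\mathbf A_k\|\le C_\gamma\gamma^k$ for all $k$ and all large $N$.** We use a transfer matrix argument of the kind used for subexponential growth of orthogonal polynomials; compare [18]. At a node $x$, the matrix
$$\mathbf M_n=\begin{pmatrix}(x-b_n)/a_{n+1}&-a_n/a_{n+1}\\1&0\end{pmatrix}$$
maps $(\phi_n(x),\phi_{n-1}(x))^T$ to $(\phi_{n+1}(x),\phi_n(x))^T$. For $n\ge N$, interlacing of zeros gives $|x-b_n|\le\|\mathbf J_n-b_n\mathbf I\|$.

Fix $L$ with $2L+3\le\gamma^L$. By (3.3), the matrices $\mathbf M_n,\dots,\mathbf M_{n+L-1}$ all lie within $o(1)$ of a single matrix
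$$\mathbf M=\begin{pmatrix}2\cos\theta&-1\\1&0\end{pmatrix},\qquad\theta=\theta(n,x)\in\mathbb R.$$
The error is uniform over $n\ge N$ and over the nodes. The entries of $\mathbf M^j$ are, up to sign, values of Chebyshev polynomials of the second kind, and they are bounded by $j+1$. For large $N$, any product of at most $L$ consecutive $\mathbf M_n$ with $n\ge N$ thus has norm at most $2L+3$. Since $\phi_N(x)=0$, we obtain
$$|\phi_{N+k}(x)|\le(2L+3)\gamma^k|\phi_{N-1}(x)|.$$
Squaring and summing with the Gauss weights proves the claim, because $\|\mathbf A_k\|^2=\sum_iw_i\phi_{N+k}(x_i)^2$.

**Step 3: passage to the limit.** Choose $t'\in(t,1)$ and $\gamma>1$ with $t'\gamma^2<1$. For large $N$, we have $\lambda_{N+k}\le(t')^{k+1}$ for all $k\ge0$. Let $\mathbf B_0$ have columns $-t^{(k+1)/2}\mathbf e_{N-k}$. By Steps 1 and 2 and dominated convergence, $\mathbf B-\mathbf B_0\to0$ in Frobenius norm. Also $\lambda_{N+k}\to t^{k+1}$ uniformly in $k\ge0$. Hence
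$$\|\mathbf E-\mathbf E_0\|\to0,\qquad\mathbf E_0:=\sum_{k=1}^Nt^{k+1}\mathbf e_{N-k}\mathbf e_{N-k}^T .$$
Since $\boldsymbol\Lambda\succeq\mathbf I$, we have $\|\mathbf G^{-1}-(\boldsymbol\Lambda+\mathbf E_0)^{-1}\|\le\|\mathbf E-\mathbf E_0\|$.

The matrix $(\boldsymbol\Lambda+\mathbf E_0)^{-1}$ is diagonal. For fixed $k$, its entry of index $N-k$ tends to $(t^{1-k}+t^{1+k})^{-1}$. For $k\ge k_0$, that entry is at most $1/\lambda_{N-k_0}$, which tends to $t^{k_0-1}$. The convergence is therefore uniform in $k$, and
$$\Big\|\mathbf G^{-1}-\sum_{k=1}^N\frac{\mathbf e_{N-k}\mathbf e_{N-k}^T}{t^{1-k}+t^{1+k}}\Big\|\to0 .$$
Substituting these limits into (B.2) proves the expansion in Theorem 2. The functions $\phi_{N-k}+\phi_{N+k}$ are orthogonal and have norm $\sqrt2$, and $t^{2k}/(1+t^{2k})$ is largest at $k=1$. This gives the limit of $\delta$. ∎

**Proof of Corollary 3(i).** For $\sigma=0$, the map $\hat f\mapsto m$ is the tensor product of the univariate maps. Up to $o(1)$ in operator norm, the $i$th of these acts by
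$$\phi_{N_i-k_i}\mapsto(1-q_i)\phi_{N_i-k_i}-q_i\phi_{N_i+k_i},\qquad q_i=\frac{t_i^{2k_i}}{1+t_i^{2k_i}}<\frac12 .$$
The tensor product of these maps, minus the identity, sends distinct product basis functions to orthogonal functions. Their squared norms are
$$1-2\prod_i(1-q_i)+\prod_i(1-2q_i+2q_i^2).$$
The derivative of this expression in $q_1$ is
$$2\prod_{i>1}(1-q_i)-(2-4q_1)\prod_{i>1}(1-2q_i+2q_i^2).$$
It is nonnegative because $1-2q+2q^2\le1-q$ on $[0,1/2]$. The same holds in each variable, so the maximum occurs at $k_1=\dots=k_d=1$. This is the stated value. ∎

**Proof of Corollary 3(ii).** In (2.1), use $\mathbf R=\mathbf P^T\mathbf G^{-1}\mathbf P$ and $\boldsymbol\Lambda-\boldsymbol\Lambda\mathbf G^{-1}\boldsymbol\Lambda=\mathbf E-\mathbf E\mathbf G^{-1}\mathbf E$. This gives
$$\mathrm{IVAR}=\operatorname{tr}(\mathbf E-\mathbf E\mathbf G^{-1}\mathbf E)+\lambda_N+\sum_{k\ge1}\lambda_{N+k}\big(1-\lambda_{N+k}\mathbf A_k^T\mathbf G^{-1}\mathbf A_k\big).$$
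Since $\sigma=0$, Step 3 gives $\mathbf E-\mathbf E_0\to0$ in trace norm. The first and third terms then both tend to $\sum_{k\ge1}t^{k+1}/(1+t^{2k})$. Also $\lambda_N\to t$ and $\sum_{j\ge N}\lambda_j\to t/(1-t)$. The ratio therefore tends to
$$\sum_{k\ge0}(t^k-t^{k+1})\frac2{1+t^{2k}}<\int_0^1\frac{2\,ds}{1+s^2}=\frac\pi2 .\qquad∎$$

## Appendix C. Proof of Theorem 4

Normalize $\lambda_j=t^{j-N+1}$, and let $\nu$ denote the correspondingly normalized value of $\sigma^2w_{\max}$. By (B.1), $E_{N-1,N-1}\ge t^2N/(N+1)\ge t^2/2$. Hence $\zeta\ge t^2/3$. It remains to prove $\delta\le C(t^2+\nu)$. In this appendix, $C$ denotes absolute constants.

Put
$$\tau=\log(1/t),\qquad\Delta=\max(N^{1/3},1/\tau),\qquad v(x)=N+\tfrac12-\tfrac{x^2}4 .$$
Since $\|\mathbf J_n\|\le2\sqrt n$ for all $n$, we have $v(x_i)>0$. Levin and Lubinsky [12] show that, for $|x|\le2\sqrt N$, the Christoffel function $1/\sum_{j<N}\phi_j(x)^2$ is comparable to
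$$N^{-1/2}e^{-x^2/2}\max\{N^{-2/3},\,1-|x|/(2\sqrt N)\}^{-1/2}.$$
The Gauss weights are the values of this Christoffel function at the nodes, so
$$w_i\le Ce^{-x_i^2/2}\big(v(x_i)+N^{1/3}\big)^{-1/2}.\tag{C.1}$$
We will also use the elementary inequality
$$|J|\,g(x_0)^2\le2\int_Jg^2+2|J|^2\int_Jg'^2\qquad(x_0\in J,\ J\text{ an interval}).\tag{C.2}$$

The vectors $\sqrt{w_i}\,(\phi_j(x_i))_{j<N}$ are orthonormal eigenvectors of $\mathbf J_N$. Let $\boldsymbol\Pi$ be the orthogonal projector onto the span of those with index in
$$\mathcal I=\{i:\ v(x_i)+N^{1/3}\ge\Delta\},$$
and let $\boldsymbol\Pi'=\mathbf I-\boldsymbol\Pi$. We bound $\mathbf E$ on the range of $\boldsymbol\Pi$, and $\boldsymbol\Lambda$ on the range of $\boldsymbol\Pi'$.

**Step 1: a sampling inequality.** We claim that every polynomial $q=\sum_j\xi_j\phi_j$ satisfies
$$\sum_{i\in\mathcal I}w_iq(x_i)^2\le C\sum_j\Big(1+\frac{(j-N)^2}{\Delta^2}\Big)\xi_j^2.\tag{C.3}$$
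The functions $\psi_j=(2\pi)^{-1/4}e^{-x^2/4}\phi_j$ are orthonormal in $L^2(dx)$ and satisfy $-\psi_j''=(v+j-N)\psi_j$. Let $g=\sum\xi_j\psi_j$ and $g_1=\sum(j-N)\xi_j\psi_j$, so that $-g''=vg+g_1$. Define
$$V=(v^2+\Delta^2)^{1/2},\qquad\chi=1/V,\qquad h=V^{-1/2}.$$
Because $V\ge N^{1/3}\ge1$, we have $v'^2=N+\frac12-v\le\frac52V^3$. Consequently,
$$|\chi''|\le2V^{-3}v'^2+\tfrac12V^{-2}\le6,\qquad|h'|\le\tfrac12V^{-3/2}|v'|\le1 .$$
Integration by parts, with $|\chi v|\le1$ and $\chi\le1/\Delta$, gives
$$\int\chi g'^2=\frac12\int\chi''g^2+\int\chi g\,(vg+g_1)\le5\int g^2+\Delta^{-2}\int g_1^2.\tag{C.4}$$

Write $h_i=h(x_i)$. On the interval $|x-x_i|\le h_i/2$ we have $h\ge h_i/2$, and hence $v\le4/h_i^2$. By Sturm comparison, two zeros of $\psi_N$ in this interval would be at least $\pi h_i/2$ apart. So it contains no other node. The intervals $J_i=[x_i-h_i/4,\,x_i+h_i/4]$ are therefore disjoint, and $|J_i|^2\le\chi$ on $J_i$. By (C.2),
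$$\sum_ih_i\,g(x_i)^2\le4\int(g^2+\chi g'^2).$$
For $i\in\mathcal I$, we have $V(x_i)\le v(x_i)+\Delta\le2(v(x_i)+N^{1/3})$. Thus (C.1) gives $w_iq(x_i)^2\le Ch_i\,g(x_i)^2$. Together with (C.4), this proves (C.3).

**Step 2: the nodes in $\mathcal I$.** For a finitely supported sequence $\boldsymbol\xi$,
$$\|\boldsymbol\Pi\mathbf B\boldsymbol\xi\|^2=\sum_{i\in\mathcal I}w_iq(x_i)^2,\qquad q=\sum_{k\ge1}t^{(k+1)/2}\xi_k\phi_{N+k}.$$
Since $k/\Delta\le1+(k-1)\tau$, inequality (C.3) yields
$$\|\boldsymbol\Pi\mathbf E\boldsymbol\Pi\|\le Ct^2\sup_{k\ge1}e^{-(k-1)\tau}\big(1+k^2/\Delta^2\big)+\nu\le Ct^2+\nu.\tag{C.5}$$
If $\tau\ge N^{-1/3}$, then $\mathcal I$ contains every index. Theorem 1 with $\eta=Ct^2+\nu$ and $\rho=t^2$ gives $\delta^2\le\eta(\eta+\rho)$, which completes the proof in this case. From now on $\tau<N^{-1/3}$, so that $\Delta=1/\tau$ and $t>1/e$.

**Step 3: the remaining nodes.** We claim that
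$$\|\boldsymbol\Pi'\boldsymbol\Lambda\boldsymbol\Pi'\|\le C.\tag{C.6}$$
We use polynomials of a band matrix to obtain decay, as in [4]. Let $n,r\ge1$ be integers with $n+2r\le N-\Delta$. Let $p(x)=T_r\big(x/(2\sqrt{n+r})\big)$, where $T_r$ is the Chebyshev polynomial of the first kind. If $\boldsymbol\xi\in\mathbb R^N$ is supported on the indices $j<n$, tridiagonality gives
$$\|p(\mathbf J_N)\boldsymbol\xi\|=\|p(\mathbf J_{n+r})\boldsymbol\xi\|\le\|\boldsymbol\xi\|.$$
For $i\notin\mathcal I$, we have $x_i^2/4>N-\Delta\ge n+2r$. Hence $|p(x_i)|\ge\cosh(r\theta)$, where $\theta>0$ and $\cosh^2\theta=(n+2r)/(n+r)$. Now $\theta\ge\tanh\theta\ge\sqrt{r/N}$ and $N\le\Delta^3$. Therefore
$$\|\boldsymbol\Pi'\boldsymbol\xi\|\le2e^{-(r/\Delta)^{3/2}}\|\boldsymbol\xi\|.$$

Put $D=\lceil\Delta\rceil\le2\Delta$. For integers $s\ge1$, take $r=sD$ and $n=N-(2s+1)D$. By duality, every unit vector $\mathbf d$ in the range of $\boldsymbol\Pi'$ satisfies
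$$\sum_{j<N-(2s+1)D}d_j^2\le4e^{-2s^{3/2}},$$
where the sum is empty if $n\le0$. For $s\ge0$ and $j\ge N-(2s+3)D$, we have $\lambda_j=e^{(N-1-j)/\Delta}\le e^{4s+6}$. Thus
$$\mathbf d^T\boldsymbol\Lambda\mathbf d\le e^6+4\sum_{s\ge1}e^{4s+6-2s^{3/2}}\le C,$$
which is (C.6).

**Step 4: combining the estimates.** Let $\|\mathbf c\|=1$ and $\mathbf u=\mathbf G^{-1}\mathbf c$. Since $\mathbf G\succeq\mathbf I$, we have $\mathbf u^T\boldsymbol\Lambda\mathbf u+\mathbf u^T\mathbf E\mathbf u\le1$. It follows that
$$\|\boldsymbol\Pi\mathbf E\mathbf u\|\le\|\boldsymbol\Pi\mathbf E\boldsymbol\Pi\|^{1/2},\qquad\|\boldsymbol\Pi'\mathbf E\mathbf u\|=\|\boldsymbol\Pi'(\mathbf c-\boldsymbol\Lambda\mathbf u)\|\le1+\|\boldsymbol\Pi'\boldsymbol\Lambda\boldsymbol\Pi'\|^{1/2}.$$
By (A.2), (C.5) and (C.6), $\delta^2\le C(1+\nu)$. Because $t>1/e$, this implies $\delta\le C(t^2+\nu)$. ∎

## Appendix D. Proof of Theorem 5

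Here the eigenvalues are not normalized, and constants depend only on $\mu$ unless stated otherwise. Under the substitution $x=\cos\theta$, the measure $\mu$ is comparable to $\omega(\theta)\,d\theta$, where
$$\omega(\theta)=\sin^{2\alpha+1}(\theta/2)\cos^{2\beta+1}(\theta/2).$$
We write $\|\cdot\|_\omega$ for the norm of $L^2(\omega\,d\theta)$, and $x_i=\cos\theta_i$.

The measure $\mu$ is doubling, so two results of Mastroianni and Totik apply:

- Consecutive points of $\{0,\theta_1,\dots,\theta_N,\pi\}$ are at distance comparable to $1/N$ [15]. Let $d_0/N$ be a lower bound for these distances.
- The Christoffel function at $x$ is comparable to the measure of the interval with center $x$ and radius $\sqrt{1-x^2}/N+1/N^2$ [14].

It follows that $\omega$ is comparable to $\omega(\theta_i)$ on $|\theta-\theta_i|\le d_0/(2N)$, and that $w_i$ is comparable to $\omega(\theta_i)/N$. For $n\ge N$, apply (C.2) on the intervals of length $d_0/n$ centered at the $\theta_i$. For locally Lipschitz $g$, this gives
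$$\sum_iw_i\,g(\theta_i)^2\le C\,\frac nN\big(\|g\|_\omega^2+n^{-2}\|g'\|_\omega^2\big).\tag{D.1}$$

**Step 1: Gram matrices.** Let $\mathbf S_n=\sum_{j<n}(\mathbf P\boldsymbol\phi_j)(\mathbf P\boldsymbol\phi_j)^T$. We claim that
$$\frac n{CN}\,\mathbf I\preceq\mathbf S_n\preceq\frac{Cn}N\,\mathbf I\qquad(n\ge N).\tag{D.2}$$
For a unit vector $\mathbf c$ and $\mathbf y=\boldsymbol\Phi\mathbf c$, we have $\sum_iw_iy_i^2=1$ and
$$\mathbf c^T\mathbf S_n\mathbf c=\max_{\deg q<n,\ q\neq0}\frac{\big(\sum_iw_iy_i\,q(x_i)\big)^2}{\|q\|^2}.\tag{D.3}$$
Let $Q_j(\theta)$ be the Jacobi polynomials in $\cos\theta$, orthonormal for $\omega$. They satisfy $-(\omega Q_j')'=\Omega_j\,\omega Q_j$ with $\Omega_j=j(j+\alpha+\beta+1)$. The numbers $\Omega_j$ increase and are comparable to $j^2$. The derivatives $Q_j'$ are orthogonal, with $\|Q_j'\|_\omega^2=\Omega_j$. For $g=q(\cos\theta)$ with $\deg q<n$, it follows that $\|g'\|_\omega\le Cn\|g\|_\omega$. The upper bound in (D.2) now follows from (D.1), (D.3), and the Cauchy–Schwarz inequality.

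For the lower bound, let $L$ be a constant chosen below. If $n<2LN/d_0$, the bound follows from $\mathbf S_n\succeq\mathbf S_N=\mathbf I$. Otherwise, put $h=L/n\le d_0/(2N)$ and
$$g(\theta)=\sum_iy_i\,\big(1-|\theta-\theta_i|/h\big)_+ .$$
Then $g(\theta_i)=y_i$, $\|g\|_\omega^2\le CNh$, and $\|g'\|_\omega^2\le CN/h$. Let $q(\cos\theta)$ be the orthogonal projection of $g$ onto the span of $Q_0,\dots,Q_{n-1}$, and let $e=g-q(\cos\theta)$.

Since $g$ has compact support in $(0,\pi)$, integration by parts gives $\langle g',Q_j'\rangle_\omega=\Omega_j\langle g,Q_j\rangle_\omega$. Thus the derivative of $q(\cos\theta)$ is an orthogonal projection of $g'$, and $\|e'\|_\omega\le\|g'\|_\omega$. Bessel's inequality also gives $\|e\|_\omega^2\le\|g'\|_\omega^2/\Omega_n$. By (D.1),
$$\sum_iw_i\,e(\theta_i)^2\le\frac C{nh}=\frac CL ,$$
with $C$ independent of $L$. Choose $L$ so that this is at most $1/4$. Then $\sum_iw_iy_iq(x_i)\ge1/2$, while $\|q\|^2\le C\|g\|_\omega^2\le CLN/n$. Now (D.3) proves (D.2).

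**Step 2: the upper bounds.** Put $\bar\lambda=N^{-1}\sum_{j>N}\lambda_j$. Since $\mathbf S_{N+1}=\mathbf I$, summation by parts gives
$$\mathbf E=\sum_{j>N}(\lambda_j-\lambda_{j+1})(\mathbf S_{j+1}-\mathbf I)+\sigma^2\mathbf P\mathbf P^T,\tag{D.4}$$
in which every term is positive semidefinite. Moreover,
$$\sum_{j>N}(\lambda_j-\lambda_{j+1})(j+1)=(N+1)\lambda_{N+1}+N\bar\lambda.$$
If $\sigma>0$, then $\omega$ is bounded, so $w_{\max}\le C/N$. Hence (D.2) implies
$$(\bar\lambda/C-\lambda_{N+1})\,\mathbf I\preceq\mathbf E\preceq C\epsilon\,\mathbf I.\tag{D.5}$$
Let $e_{\min}\ge0$ be the smallest eigenvalue of $\mathbf E$. Because $\epsilon\le2\lambda_{N-1}+\bar\lambda$,
$$\lambda_{N-1}+e_{\min}\ge\max(\lambda_{N-1},\bar\lambda/C)\ge(\lambda_{N-1}+\epsilon)/C_1.\tag{D.6}$$
Apply Theorem 1(ii) with $\eta_0\lambda_*=e_{\min}$, $\eta\lambda_*=C\epsilon$, and $\rho\lambda_*=\lambda_{N+1}$. Both $(1+\eta)/(1+\eta_0)$ and $\rho/\eta$ are bounded, and $F_{C\epsilon}$ is comparable to $F_\epsilon$. Therefore
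$$\|m-\hat f_N\|\le CF_\epsilon(\mathbf c)\le\frac{C\epsilon}{\lambda_{N-1}+\epsilon}\|\hat f_N\| .$$

**Step 3: the lower bound on $\zeta$.** It suffices to show that $E_{N-1,N-1}\ge\epsilon/C$. We bound the three parts of $\epsilon$ in turn.

By (B.1) and $a_n\to1/2$, we have $E_{N-1,N-1}\ge\lambda_{N+1}/C$. Combining this with (D.5) gives $E_{N-1,N-1}\ge\bar\lambda/C$, with a larger constant. For the nugget, we use
$$E_{N-1,N-1}\ge\sigma^2\sum_iw_i^2\phi_{N-1}(x_i)^2 .$$
The masses $w_i\phi_{N-1}(x_i)^2$ define a probability measure on the nodes. Its second moment is $\|\mathbf J_N\mathbf e_{N-1}\|^2=a_{N-1}^2+b_{N-1}^2$, which tends to $1/4$. By Markov's inequality, for large $N$ it gives mass at least $1/3$ to $\{x^2\le1/2\}$. On this set $w_i\ge1/(CN)$. Hence $E_{N-1,N-1}\ge\sigma^2/(CN)$. The finitely many remaining values of $N$ are covered by enlarging $C$.

**Step 4: the lower bound for all data.** Suppose $\lambda_{2j+1}\ge\gamma\lambda_j$. By (D.2), there is an integer $r\ge2$, depending only on $\mu$, such that $\mathbf S_n\succeq2\mathbf I$ for $n\ge2^rN$. Then (D.4) gives
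$$e_{\min}\ge\lambda_{2^rN-1}\ge\gamma^r\lambda_{N-1}.$$
Together with (D.6), this yields $e_{\min}\ge\epsilon/C'$, where $C'$ depends on $\mu$ and $\gamma$. So $\eta_0/\eta$ is bounded below, and the lower estimate in Theorem 1(ii) completes the proof. ∎
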